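# An incremental polynomial time algorithm for ranking the $k$-partitions of a submodular function for fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of ranking the $k$-partitions of a submodular function. Given a value oracle for a submodular function $f$ on an $n$-element set and an integer $K$, the task is to list the $K$ partitions $\{V_1,\dots,V_k\}$ with the smallest values of $\sum_i f(V_i)$. For $k=2$, it is solved by the method of Vazirani and Yannakakis. For $k\ge 3$, the subproblems created by that method are NP-hard even in graphs. We give a deterministic algorithm that runs in time polynomial in $n$ and $K$ for every fixed $k$. The same holds under fixed lower bounds on the sizes of the parts. In particular, the size-constrained submodular $k$-partition problem of Guiñez and Queyranne is solvable in polynomial time for fixed $k$ and fixed bounds.

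**Keywords** Submodular function · Ranking · Enumeration · Size-constrained partition

**Mathematics Subject Classification** 90C27

## 1 Introduction

Let $f:2^V\to\mathbb R$ be a submodular function on a set $V$ of $n$ elements, given by a value oracle. A *$k$-partition* $\mathscr P=\{V_1,\dots,V_k\}$ divides $V$ into $k$ nonempty parts, and its value is $f(\mathscr P)=\sum_i f(V_i)$. The *ranking problem* asks for the $K$ best $k$-partitions in nondecreasing order of value, or for all of them if there are fewer than $K$. Ties may be broken arbitrarily. An algorithm whose time is polynomial in $n$ and $K$ is said to run in *incremental polynomial time*.

Vazirani and Yannakakis [18] ranked the 2-cuts of a graph with polynomial delay, and Nagamochi and Ibaraki [15] observed that the method applies to general set functions. Ranking is a standard tool in partitioning algorithms, because it finds a best solution outside a small family of unwanted ones. For instance, the minimum 4-partition algorithm of Hirayama, Liu, Makino, Shi and Xu [10] depends on ranking 2-partitions.

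The method follows Lawler's scheme [13], which fixes the positions of some elements and optimizes over the others. For $k=2$, such a subproblem is a submodular function minimization. For $k\ge3$, it contains the 3-terminal cut problem, which is NP-hard [7]. Thus an algorithm for finding a minimum $k$-partition does not give a ranking algorithm by this route.

For fixed $k$, a minimum $k$-cut can be found in polynomial time in graphs [8] and in hypergraphs [5, 6]. In a connected graph, the $k$-cuts within a factor $\alpha$ of the minimum can be listed in randomized $n^{O(\alpha k)}$ time [12]. This bound depends on $\alpha$ rather than on the number of outputs. In hypergraphs, all minimum $k$-cut-sets can be listed in polynomial time [1, 2]. We are not aware of an incremental polynomial time ranking algorithm for any $k\geq 3$, even for hypergraphs.

For general submodular functions and $k\ge 3$, the literature concerns the first partition in the ranking. Following Queyranne's algorithm for $k=2$ [17], polynomial time algorithms were given for $k=3$ by Okumoto, Fukunaga and Nagamochi [16], for $k=4$ by Hirayama et al. [10], and for $k=5$ by Liu, Shi and Xu [14]. For symmetric functions, a reduction in [4] gains one more part.

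The algorithms for $k=3,4,5$ use auxiliary problems with size constraints. For $w=(w_1,\dots,w_j)$ with $j\le k$, a $k$-partition is *$w$-size* if its $i$th smallest part has at least $w_i$ elements for each $i\le j$. Guiñez and Queyranne [9] introduced the problem of finding a minimum $w$-size $k$-partition. For fixed $k$ and $w$, it has a randomized polynomial time algorithm for hypergraph cuts [3]. For submodular functions, $(1,\ell)$-size 3-partitions are treated in [10] and $(1,1,2)$-size 4-partitions in [14].

**Our results** For every fixed $k$ and $w$, we obtain deterministic algorithms for the following tasks.

1. Listing the $K$ best $w$-size $k$-partitions of a submodular function in time polynomial in $n$ and $K$. This includes ranking the vertex $k$-partitions of a hypergraph by cut weight.
2. Finding a minimum $w$-size $k$-partition in polynomial time. This is the case $K=1$.
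3. Minimizing $f$ over any nonempty family of $k$-partitions given by a membership oracle. The time is polynomial in $n$ and in the number of $k$-partitions whose value is at most the constrained optimum.

The exponents depend on $k$ and $w$ and are very large. We do not obtain polynomial delay.

The earlier algorithms [10, 14, 16] compare the unknown partition with an optimal partition that has fewer parts. We compare it with the $k$-partitions that precede it in the ranking. An exchange argument then has two possible outcomes. If the exchange does not improve the value, we get an inequality. If it does, it produces a partition that has already been listed, and this partition reveals a subset of an unknown part. We show that a constant number of revealed subsets suffices to split the problem in two. Recovering sets by minimum terminal cuts is an idea from [4, 5, 8].

Section 2 fixes the notation. Section 3 states the structural theorem and derives the algorithm. Section 4 develops the exchange inequalities, and Sect. 5 proves the structural theorem. Section 6 bounds the running time, and Sect. 7 discusses what remains open.

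## 2 Preliminaries

We write $X-Y$ for set difference and $X+v$ for $X\cup\{v\}$. The restriction of $f$ to $V-U$ is $f_{\setminus U}$. A partition is *$h$-size* if every part has at least $h$ elements. Subtracting a constant, we assume $f(\emptyset)=0$. Oracle calls, additions, subtractions and comparisons take unit time.

We borrow notation from information theory, but use only submodularity. For pairwise disjoint sets $A,B,C$, let
$$f(A\mid C)=f(A\cup C)-f(C),\qquad I(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C),$$
and let $I(A;B)=I(A;B\mid\emptyset)$. By submodularity, $f(A\mid C)$ is nonincreasing in $C$, so $I\ge 0$. The quantity $I(A;B\mid C)$ is symmetric in $A$ and $B$ and satisfies the *chain rule*
$$I(A;B\cup B'\mid C)=I(A;B\mid C)+I(A;B'\mid B\cup C).$$
It is therefore nondecreasing in $A$ and in $B$.

Let $g(X)=I(X;V-X)$. This function is symmetric and submodular. Hence it is *posimodular*, that is, $g(X)+g(Y)\ge g(X-Y)+g(Y-X)$. For disjoint $X$ and $D$,
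$$g(X\cup D)-g(X)=f(D\mid X)-f(D\mid V-X-D).\tag{1}$$
For disjoint sets $A_1,\dots,A_r$, taken in any order, let
$$\Delta(A_1,\dots,A_r)=\sum_t f(A_t)-f\Big(\bigcup_t A_t\Big)=\sum_t I(A_t;A_1\cup\dots\cup A_{t-1}).\tag{2}$$
This is nondecreasing in each argument.

We call $f$ *generic* if distinct partitions of the same subset of $V$ have distinct values. We may assume this, by the tie-breaking rule used in [14]. Number the 2-element subsets $e$ of $V$ by $r(e)=1,2,\dots$, and let $\psi(X)=-\sum_{e\subseteq X}2^{r(e)}$. For small $\varepsilon>0$, the function $f+\varepsilon\psi$ is submodular and generic, and its ranking is a valid ranking for $f$.

Our algorithm only adds, subtracts and compares function values. The same is true of Iwata's strongly polynomial algorithm for submodular function minimization [11], which we use as a subroutine. We can thus simulate $f+\varepsilon\psi$ by comparing pairs $(f,\psi)$ lexicographically. From now on $f$ is generic, and so are its restrictions.

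**Lemma 2.1** ([15, 18], see also [10, Lemma 5.2]) *The 2-partitions of a submodular function can be listed in nondecreasing order of value with polynomial delay.*

## 3 Sides of the next partition

A *side* of a partition is a union of some, but not all, of its parts. In particular, a side is nonempty. Once a side is known, the problem splits into two problems with fewer parts. Our structural theorem supplies a side of the next partition in the ranking.

**Theorem 3.1** *Fix $k\ge3$ and $h\ge1$. There is an algorithm* SIDES$(f,\mathcal L)$ *whose input is a generic submodular function $f$ and a list $\mathcal L$ of $k$-partitions. It returns a family of nonempty proper subsets of $V$ in time polynomial in $n$ and $|\mathcal L|$. If $\mathscr P$ is an $h$-size $k$-partition and $\mathcal L$ consists of all $h$-size $k$-partitions of smaller value, then this family contains a side of $\mathscr P$.*

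The proof occupies Sects. 4 and 5.

### 3.1 The algorithm

For each candidate side, we rank the partitions of that side and of its complement recursively, and combine them in all ways. The best combination not yet listed is the next output. See Fig. 1.

```
RANK(f, k, K):
  V ← domain(f)
  if k = 1
      return the list ({V}) if |V| ≥ h, and the empty list otherwise
  if k = 2
      return the first K h-size partitions listed by Lemma 2.1
  𝓛 ← empty list
  repeat K times
      for U ∈ SIDES(f, 𝓛) and j ∈ {1, …, k−1}
          for 𝒳 ∈ RANK(f_\(V−U), j, K) and 𝒴 ∈ RANK(f_\U, k−j, K)
              add candidate 𝒳 ∪ 𝒴
      if every candidate is in 𝓛
          return 𝓛
      append to 𝓛 the minimum candidate not in 𝓛
  return 𝓛
```

**Fig. 1** List the $K$ best $h$-size $k$-partitions

**Lemma 3.1** RANK$(f,k,K)$ *returns the $K$ best $h$-size $k$-partitions.*

*Proof* We use induction on $k$, the cases $k\le2$ being clear. Suppose that $\mathcal L$ consists of the best $t<K$ partitions, and let $\mathscr P$ be the next one. By Theorem 3.1, some side $U$ of $\mathscr P$ is examined. Say $U$ consists of $j$ parts.

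Replacing these parts by a better $h$-size $j$-partition of $U$ gives a member of $\mathcal L$. So there are at most $t$ better ones, and the first recursive call lists the restriction of $\mathscr P$ to $U$. The same holds for $V-U$. Hence $\mathscr P$ is a candidate. Since every candidate is an $h$-size $k$-partition, $\mathscr P$ is appended. If no next partition exists, the algorithm stops. □

## 4 Exchange inequalities

In this section and the next, $\mathscr P=\{V_1,\dots,V_k\}$ and $\mathcal L$ are as in Theorem 3.1, and $K=|\mathcal L|$. The members of $\mathcal L$ are called *better* partitions. Constants hidden in $O(\cdot)$ depend only on $k$ and $h$, and "polynomial" means $(n+K)^{O(1)}$.

A *hint* consists of $O(1)$ elements of $V$, $O(1)$ parts of better partitions, and $O(1)$ bits. An object is *guessable* if a polynomial time procedure, depending only on $k$ and $h$, computes it from $f$ and a suitable hint. Anything computed in polynomial time from $O(1)$ guessable objects is again guessable.

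There are polynomially many hints. We can run a procedure on all of them, stopping any run that exceeds the time bound. To prove Theorem 3.1, it therefore suffices to show that *some side of $\mathscr P$ is guessable*.

A side of a better partition is guessable, and so is a set of bounded size. We may thus make two assumptions.

- (A1) No better partition has a side in common with $\mathscr P$.
- (A2) Every $V_i$ has more than $h+h2^q$ elements. Here $q\ge h$ is a constant, chosen in Lemma 4.4.

### 4.1 Pieces and the threshold $\eta$

For $D\subseteq V_i$ and $j\ne i$, define
$$
\begin{aligned}
\sigma(D)&=I(D;V_i-D),\\
m_j(D)&=f(D\mid V_j)-f(D\mid V_i-D)=\sigma(D)-I(D;V_j),\\
\mu_j(D)&=\min_{A\subseteq V_j} I(D;V_i-D\mid A).
\end{aligned}
$$
Thus $\sigma(D)$ is the cost of splitting $D$ off from $V_i$, and $m_j(D)$ is the cost of moving $D$ to $V_j$. Both are submodular on $2^{V_i}$ and vanish at $\emptyset$. We write $m(D)=\min_{j\ne i}m_j(D)$.

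**Lemma 4.1** *Let $D\subseteq V_i$ and $j\ne i$.*

- (a) *Both $m_j(D)$ and $m_j(V_i-D)$ are at most $\mu_j(D)$.*
- (b) *If $D\ne\emptyset$ and $|V_i-D|\ge h$, then $m_j(D)>0$.*
- (c) *If $E\subseteq V_i-D$ and $|E|\ge h$, then $\sigma(D)\le\sigma(E)+m_j(D)$.*
- (d) *If $|D|\ge h$ and $|V_i-D|\ge h$, then $\sigma(D)\ge I(V_l;V_{l'})$ for all distinct $l,l'\ne i$.*

*Proof* For $A\subseteq V_j$, the chain rule gives
$$\sigma(D)\le I(D;A)+I(D;V_i-D\mid A)\le I(D;V_j)+I(D;V_i-D\mid A).$$
Since $\mu_j(D)=\mu_j(V_i-D)$, this proves (a).

Moving $D$ to $V_j$ leaves a third part unchanged. So (b) follows from (A1) and genericity.

For (c), we have
$$\sigma(D)-m_j(D)=I(D;V_j)\le I(V_i-E;V_j)=\sigma(E)-m_j(V_i-E),$$
and $m_j(V_i-E)\ge0$ by (b).

For (d), split $V_i$ into $D$ and $V_i-D$, and merge $V_l$ with $V_{l'}$. The new partition has $V_i$ as a side, so it is not better. □

Fix a set $H_i\subseteq V_i$ of $h$ elements for every $i$. A *piece* of $V_i$ is a nonempty subset of $V_i-H_i$. By submodularity and Lemma 4.1(b), any two pieces of $V_i$ satisfy
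$$\max\{m_j(D\cup D'),\,m_j(D\cap D')\}\le m_j(D)+m_j(D').\tag{3}$$

For $t\ge0$, define a digraph $\Gamma_t$ on $\{1,\dots,k\}$. It has an arc $j\to i$ if no set of at most $h2^q$ elements meets all pieces $D$ of $V_i$ with $\mu_j(D)\le t$. By Lemma 4.1, $\Gamma_0$ has no arcs. By (A2), $\Gamma_t$ is complete for large $t$. Let $\eta>0$ be the least $t$ for which $\Gamma_t$ is strongly connected, and put $\Gamma=\Gamma_\eta$.

For $t$ just below $\eta$, some nonempty proper set $J\subset\{1,\dots,k\}$ has no leaving arc in $\Gamma_t$. Hence there are sets $F_i\subseteq V_i$ of size $O(1)$, with $H_i\subseteq F_i$, such that
$$\mu_j(D)\ge\eta\qquad\text{whenever } j\in J,\ i\notin J,\ \emptyset\ne D\subseteq V_i-F_i.\tag{4}$$
The side we will find is $\bigcup_{j\in J}V_j$. Inequality (4) lets us tell it apart from its complement. The strong connectivity of $\Gamma$ keeps the errors in our estimates at $O(\eta)$.

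Call a piece $D$ *$j$-loose* if $m_j(D)=O(\eta)$. By (3), unions and nonempty intersections of boundedly many $j$-loose pieces are $j$-loose. We perform only boundedly many such operations, so the hidden constants stay bounded.

**Lemma 4.2** *If $j\to i$ is an arc of $\Gamma$, then $V_i$ has $q$ disjoint $j$-loose pieces.*

*Proof* Choose pieces $D_1,\dots,D_{2^q}$ in turn. Let $D_t$ be a smallest piece with $\mu_j(D_t)\le\eta$ that contains no marked element, and then mark $\min\{h,|D_t|\}$ elements of $D_t$. The definition of an arc ensures that all these choices are possible.

The pieces are distinct. If $r<t$ and $D_r$ meets $D_t$, then $D_r$ has $h$ marked elements outside $D_t$, and $|D_r|\le|D_t|$. Hence
$$|D_t-D_r|\ge|D_r-D_t|\ge h.$$

An *atom* is a nonempty set $\bigcap_{t\in L}D_t-\bigcup_{t\notin L}D_t$ with $L\neq\emptyset$. Atoms are pairwise disjoint. There are at least $q$ of them, since each $D_t$ is a union of atoms.

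To bound the cost of an atom, start from $M=\bigcap_{t\in L}D_t$, for which $m_j(M)\le|L|\eta$ by (3) and Lemma 4.1(a). Remove the sets $D_t$ with $t\notin L$ one at a time. If $D_t$ meets the current set $M$, then $|D_t-M|\ge h$, so $m_j(M\cup(V_i-D_t))\ge0$. Submodularity and Lemma 4.1(a) now give
$$m_j(M-D_t)\le m_j(M)+m_j(V_i-D_t)\le m_j(M)+\eta.$$
Thus every atom has $m_j\le 2^q\eta$. □

Let $\theta=\max_{l\ne l'}I(V_l;V_{l'})$.

**Lemma 4.3** *Every arc $j\to i$ of $\Gamma$ satisfies $I(V_i;V_j)\ge\theta-O(\eta)$.*

*Proof* Call a pair of indices *heavy* if it satisfies the stated inequality. For an arc $j\to i$, Lemma 4.2 gives a $j$-loose piece $D$ of $V_i$ with $|D|\ge h$. Then
$$I(V_i;V_j)\ge I(D;V_j)\ge\sigma(D)-O(\eta).$$
By Lemma 4.1(d), if some heavy pair avoids $i$, then every arc entering $i$ is heavy.

Let $e$ be a pair attaining $\theta$. Take an index outside $e$, and let $e'$ be the pair of ends of an arc entering that index. Then $e$ and $e'$ are distinct heavy pairs.

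Now consider any arc $j\to i$. We are done unless $i\in e\cap e'$. In that case one of $e,e'$ avoids $j$, so some arc $l\to j$ is heavy. If $l=i$, this is the claim. Otherwise $\{l,j\}$ is a heavy pair avoiding $i$. □

**Lemma 4.4** *If $q$ is large enough, the following holds for every $i$. For each in-neighbor $j$ of $i$ in $\Gamma$, there is a family $\mathcal D_j$ of $5(k-1)$ $j$-loose pieces of $V_i$, each of size at least $h$. All pieces in all these families are pairwise disjoint.*

*Proof* Start with the families from Lemma 4.2. For each pair $j,l$ of in-neighbors in turn, we make the two families disjoint from each other.

By the bipartite Ramsey theorem, we can pass to subfamilies $D_1,\dots,D_r$ (for $j$) and $D'_1,\dots,D'_r$ (for $l$) whose intersections $D_a\cap D'_b$ are all empty or all nonempty. Here $r$ tends to infinity with the sizes of the families. In the first case we are done with this pair.

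In the second case, replace the members of each family by disjoint unions of $h$ members. Then $|D_a\cap D'_b|\ge h$ for all $a,b$. For $c\ne b$, two applications of Lemma 4.1(c) give
$$\sigma(D'_b)\le\sigma(D'_c)+O(\eta)\le\sigma(D_a\cap D'_b)+O(\eta).$$
Consequently,
$$m_j(D_a\cup D'_b)\le\sigma(D_a)+\sigma(D'_b)-\sigma(D_a\cap D'_b)-I(D_a;V_j)\le m_j(D_a)+O(\eta).$$
Taking $a\ne b$, we see that $D_b\cap D'_b=D_b\cap(D_a\cup D'_b)$ is $j$-loose. By symmetry it is also $l$-loose. Divide the disjoint sets $D_b\cap D'_b$ evenly to form the two new families.

The union of each family only shrinks, so pairs treated earlier remain disjoint. At the end, take unions of $h$ members once more. There are fewer than $k^2$ steps, so some $q$ depending only on $k$ and $h$ suffices. □

### 4.2 Kits

Fix an index $i$. Write $W=V-V_i$, $\gamma=g(V_i)$ and $\Delta_0=\Delta((V_j)_{j\ne i})$. Then $f(\mathscr P)-f(V)=\gamma+\Delta_0$.

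We will build partitions that merge all of $W$ and cut $k-1$ new parts out of $V_i$. The next lemma supplies those parts.

**Lemma 4.5** *There are a number $\pi$ and five disjoint subsets of $V_i$, called* kits, *with the following properties. Each kit $B$ is a disjoint union of $k-1$ pieces of size at least $h$, called its* blocks, *and*

- (K1) *$m(B_r)=O(\eta)$ and $\sigma(B_r)\le\pi+O(\eta)$ for each block $B_r$;*
- (K2) *$g(V_i-B)\le\gamma+O(\eta)$;*
- (K3) *$(k-1)\pi\le\Delta_0+I(B;W)+O(\eta)$.*

*Proof* Form five disjoint kits from the pieces of Lemma 4.4, so that each kit has a block from every $\mathcal D_j$. Let $\pi$ be the least value of $\sigma$ on all the blocks. Lemma 4.1(c) gives (K1). A $j$-loose block $D$ satisfies $\sigma(D)\le I(D;V_j)+O(\eta)$, so $\pi\le\theta+O(\eta)$.

By (1), every block $D$ satisfies
$$g(V_i-D)-\gamma=f(D\mid W)-f(D\mid V_i-D)\le m(D).$$
For disjoint $D,D'\subseteq V_i$, submodularity gives $g(V_i-D-D')\le g(V_i-D)+g(V_i-D')-\gamma$. This proves (K2).

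For (K3), note that $\Delta_0+I(B;W)=\Delta(B,(V_j)_{j\ne i})$. Expand this by (2), putting $B$ first and ordering the sets $V_j$ by the distance from $j$ to $i$ in $\Gamma$. If $j$ is an in-neighbor of $i$, its term is at least $I(V_j;D)\ge\pi-O(\eta)$, where $D$ is a block of $B$ from $\mathcal D_j$. Any other $j$ has an arc to an earlier index $l\ne i$. By Lemma 4.3, its term is at least $I(V_j;V_l)\ge\theta-O(\eta)\ge\pi-O(\eta)$. □

Let $E_1,\dots,E_{k-1}$ be disjoint subsets of $V_i$ of size at least $h$, with union $E$. Then
$$\mathscr Q(E)=\{E_1,\dots,E_{k-1},V-E\}$$
is an $h$-size $k$-partition. The division of $E$ into the sets $E_r$ will be clear from the context, and subsets of a kit are divided by its blocks. We have
$$f(\mathscr Q(E))-f(\mathscr P)=g(E)+\Delta(E_1,\dots,E_{k-1})-\gamma-\Delta_0.\tag{5}$$
If $\mathscr Q(E)$ is better, the sets $E_r$ are guessable. If it is not, we obtain an inequality.

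**Lemma 4.6** *Let $A$ be a kit, let $A\subseteq X\subseteq V_i$, and let $D_1,\dots,D_{k-1}$ be disjoint subsets of $V_i-A$. Suppose that each $E_r=D_r\cap X$ has at least $h$ elements. If $\mathscr Q(E)$ is not better, then*
$$\gamma-g(X)+I(X-E-A;\,V-X\mid A)\le\sum_r m(D_r)+O(\eta).$$

*Proof* Expanding the definitions gives
$$0\le f(\mathscr Q(E))-f(\mathscr P)=\Delta(X-E,E_1,\dots,E_{k-1})+g(X)-I(X-E;V-X)-\gamma-\Delta_0 .$$
By (2), the first term on the right is at most $\sum_r I(E_r;X-E_r)\le\sum_r\sigma(D_r)$. Applying Lemma 4.1(c) with a block of $A$ gives $\sigma(D_r)\le\pi+m(D_r)+O(\eta)$. By the chain rule,
$$I(X-E;V-X)\ge I(A;W)+I(X-E-A;V-X\mid A).$$
The lemma now follows from (K3) for $A$. □

## 5 Proof of Theorem 3.1

Let $F_i\subseteq R\subseteq V_i$. The *weight* of an element $v\in V_i-R$ is
$$\rho_R(v)=\max\Big\{\eta,\ \min\{\mu_j(D): j\ne i,\ v\in D\subseteq V_i-R\}\Big\}.$$
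Weights do not decrease as $R$ grows. The weight of a set is the sum of the weights of its elements. Weights are used only in the analysis, and the algorithm never computes them.

**Proposition 5.1** *For every $i$, there are a guessable set $R_i$ with $F_i\subseteq R_i\subseteq V_i$ and a guessable nonempty family $\mathcal A_i$ of polynomially many subsets of $R_i$ with the following property. For every $v\in V_i-R_i$, there are $A'\in\mathcal A_i$ and $D$ with $v\in D\subseteq V_i-R_i$ such that*
$$I(D;V-R_i-D\mid A')<\rho_{R_i}(v).$$

We first derive the theorem from the proposition.

*Proof of Theorem 3.1* Let $R=\bigcup_j R_j$. For $v\in V-R$ and each $j$, compute
$$\chi_j(v)=\min\{I(D;V-R_j-D\mid A') : A'\in\mathcal A_j,\ v\in D\subseteq V-R\}.$$
For fixed $A'$, the objective is submodular in $D$, so this takes polynomial time.

Suppose $v\in V_i$ and $j\ne i$, and let $A'$ and $D$ attain $\chi_j(v)$. Since $A'\subseteq V_j$, monotonicity gives
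$$\chi_j(v)\ge I(D\cap V_i;V_i-D\mid A')\ge\mu_j(D\cap V_i).\tag{6}$$
Hence $\rho_{R_i}(v)\le\max\{\eta,\chi_j(v)\}$. By Proposition 5.1,
$$\chi_i(v)<\max\{\eta,\chi_j(v)\}\qquad\text{for all } j\ne i.\tag{7}$$

Put $x(v)=\min_{j\in J}\chi_j(v)$ and $y(v)=\min_{j\notin J}\chi_j(v)$. If $i\in J$, then $x(v)<\max\{\eta,y(v)\}$ by (7). If $i\notin J$, then $x(v)\ge\eta$ by (4) and (6), and so $y(v)<x(v)$ by (7). Therefore
$$\bigcup_{j\in J}V_j=\bigcup_{j\in J}R_j\ \cup\ \{v\in V-R: x(v)<y(v)\}\ \cup\ \{v\in V-R: x(v)<\eta\}.$$
The last set is either empty or determined by an element of it with the largest value of $x$. The set $J$ takes $k$ bits. So this side is guessable. □

It remains to prove Proposition 5.1. We fix $i$, keep the notation of Sect. 4.2, and construct guessable sets $R^0\subseteq R^1\subseteq R^2\subseteq R_i$.

### 5.1 Closures

The next lemma adapts the containment property of terminal cuts [5, 7, 16] to a partition that need not be optimal.

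**Lemma 5.1** *There is a guessable nonempty set $T\subseteq W$ such that $g(X\cap V_i)<g(X)$ for all $X\subseteq V-T$ with $X\not\subseteq V_i$.*

*Proof* Let $H=\bigcup_{j\ne i}H_j$, and consider the sets $Z$ with $V_i\subsetneq Z\subseteq V-H$ and $g(Z)\le\gamma$. For such a set, the partition $\{Z\}\cup\{V_j-Z:j\ne i\}$ has value at most $f(V)+g(Z)+\Delta_0\le f(\mathscr P)$. By genericity it is better, so $Z$ is guessable.

If there is no such $Z$, let $T=H$. Otherwise take a minimal one and an element $z\in Z-V_i$, and let $T=(V-Z)+z$. In both cases, every $X$ as in the statement has $g(X\cup V_i)>\gamma$. Submodularity completes the proof. □

For nonempty $S\subseteq V_i$, let $\mathrm{cl}(S)$ minimize $g(X)$ subject to $S\subseteq X\subseteq V-T$, and put $\kappa(S)=g(\mathrm{cl}(S))\le\gamma$. The minimizer is unique by genericity and lies in $V_i$ by Lemma 5.1. It is computable from $S$ and $T$. Submodularity and uniqueness give
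$$S\subseteq\mathrm{cl}(S')\ \Longrightarrow\ \mathrm{cl}(S)\subseteq\mathrm{cl}(S').\tag{8}$$

Since there are five kits, one of the following holds.

**Case 1.** For at least four kits $B$, the partition $\mathscr Q(B)$ is not better.

**Case 2.** There are two kits $A$ and $B$ such that $\mathscr Q(A)$ and $\mathscr Q(B)$ are better.

In Case 2, the sets $A$ and $B$ are guessable, and we put $R^0=F_i\cup A\cup B$. In Case 1, we put $R^0=F_i\cup A\cup Y$, where $A$ and $Y$ are given by the following lemma.

**Lemma 5.2** *In Case 1, there are guessable disjoint nonempty sets $A,Y\subseteq V_i$ such that $\kappa(Y)\ge\gamma-O(\eta)$ and $I(V_i-Y-A;W\mid A)=O(\eta)$.*

*Proof* Let $B^1,\dots,B^4$ be the four kits, and let $r,s,t$ be distinct indices. Apply Lemma 4.6 with $X=V_i$, the kit $B^s$, and the blocks of $B^r$. It gives $I(V_i-B^r-B^s;W\mid B^s)=O(\eta)$. Hence
$$I(B^t;W)\le I(B^t;B^s)+I(B^t;W\mid B^s)\le\sigma(B^t)+O(\eta).$$
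Together with (K1) and (K3), this yields
$$
\begin{aligned}
\Delta(B^t_1,\dots,B^t_{k-1})&=\Delta(V_i-B^t,B^t_1,\dots,B^t_{k-1})-\sigma(B^t)\\
&\le(k-1)\pi-I(B^t;W)+O(\eta)\ \le\ \Delta_0+O(\eta).
\end{aligned}
$$

Choose $h$ elements in each block of $B^t$. Consider the sets $E\subseteq B^t$ that contain these elements and for which $\mathscr Q(E)$ is better. If there is none, let $G^t$ be the set of chosen elements. Otherwise, take a maximal such $E$ and obtain $G^t$ by adding one element of $B^t-E$. This element exists because $\mathscr Q(B^t)$ is not better.

The set $G^t$ is guessable, and no set between $G^t$ and $B^t$ gives a better partition. By (5) and the monotonicity of $\Delta$,
$$g(E)\ge\gamma-O(\eta)\qquad\text{whenever } G^t\subseteq E\subseteq B^t.\tag{9}$$

We next show that
$$g(X)\ge\gamma-O(\eta)\qquad\text{whenever } X\subseteq V_i\text{ contains two of the sets }G^t.\tag{10}$$
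Say $X\supseteq G^1\cup G^2$. Posimodularity for $V_i-B^1$ and $V_i-B^2$, with (K2), gives $g(B^1)+g(B^2)\le2\gamma+O(\eta)$. By (9), each of the two terms is at most $\gamma+O(\eta)$. Hence
$$g(X\cup B^1)\le g(X)+g(B^1)-g(X\cap B^1)\le g(X)+O(\eta).$$
Repeating this step, the set $X^+=X\cup B^1\cup B^2$ has $g(X^+)\le g(X)+O(\eta)$. For $t=1,2$, we then have
$$g(X^+-B^t)\le g(X^+)+g(V_i-B^t)-\gamma\le g(X)+O(\eta).$$
Posimodularity for these two sets gives $g(B^1)+g(B^2)\le2g(X)+O(\eta)$. With (9), this proves (10).

Let $Y$ minimize $g$ over the sets that contain $G^1\cup G^2$ and avoid $G^3\cup G^4\cup T$. Let $A$ minimize $g$ over the sets that contain $G^3\cup G^4$ and avoid $G^1\cup G^2\cup T$. Both sets are guessable and lie in $V_i$. They are disjoint by posimodularity and the uniqueness of minimizers. By (10), $\kappa(Y)\ge\gamma-O(\eta)$.

By (K2) and submodularity, $g(Y)\le g(V_i-B^3-B^4)\le\gamma+O(\eta)$. For $t=1,2$, posimodularity and (9) give
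$$g(V_i-B^t-Y)\le g(V_i-B^t)+g(Y)-g(Y\cap B^t)\le\gamma+O(\eta).$$
These two sets have union $V_i-Y$, and their intersection contains $G^3\cup G^4$. So submodularity and (10) give $g(V_i-Y)\le\gamma+O(\eta)$. In the same way, $g(V_i-A)\le\gamma+O(\eta)$.

Finally, let $M=V_i-Y-A$. Expanding the definitions gives
$$I(M;W\mid A)+I(M;W\mid Y)=g(V_i-Y)+g(V_i-A)-g(A)-g(Y).$$
The right side is at most $O(\eta)$ by (10), and both terms on the left are nonnegative. □

### 5.2 Reading sets from better partitions

For a given $R$, fix for each $v\in V_i-R$ a pair $(j,D_v)$ attaining the inner minimum in $\rho_R(v)$, and call $j$ the *color* of $v$. Thus $\mu_j(D_v)\le\rho_R(v)$.

We will use the following observation twice. A set of weight $O(t)$, where $t>0$, can be divided into $O(1)$ single elements and $O(1)$ *$t$-batches*. A $t$-batch is a monochromatic set with at least $h$ elements and weight less than $t$. Indeed, only $O(1)$ elements have weight at least $t/2$. Pack the others greedily, color by color, into sets of weight in $[t/2,t)$, with at most one lighter set per color. Then break up the sets that have fewer than $h$ elements.

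**Lemma 5.3** *There is a guessable set $R^1$ with $R^0\subseteq R^1=\mathrm{cl}(R^1)\subseteq V_i$ such that*
$$\kappa(R^1+v)-g(R^1)\le\rho_{R^1}(v)/10\qquad\text{for all } v\in V_i-R^1.$$

*Proof* Use the weights $\rho=\rho_{R^0}$. Choose $S\subseteq V_i-R^0$ to minimize
$$\varphi(S)=\gamma-\kappa(R^0\cup S)+\rho(S)/10 .$$
Let $\varphi^*$ be the minimum, and put $R^1=\mathrm{cl}(R^0\cup S)$. By (8), $\mathrm{cl}(R^1+v)=\mathrm{cl}((R^0\cup S)+v)$. The stated inequality therefore follows from $\varphi(S+v)\ge\varphi(S)$ and $\rho(v)\le\rho_{R^1}(v)$.

It remains to show that $R^1$ is guessable. Note that $\rho(S)\le10\varphi^*$. In Case 1, $\varphi^*\le\varphi(\emptyset)=O(\eta)$ by Lemma 5.2. All weights are at least $\eta$, so $|S|=O(1)$.

In Case 2, we may assume $S\neq\emptyset$, so $\varphi^*>0$. Let $S'\subseteq S$ be monochromatic with $|S'|\ge h$. Put $D=\bigcup_{v\in S'}D_v$ and $X=\mathrm{cl}(R^0\cup S')$. By (3) and Lemma 4.1(a), $m(D)\le\rho(S')$.

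Apply Lemma 4.6 to the kit $A$ and the set $X$, taking $D$ and $k-2$ blocks of $B$ as the sets $D_r$. If the resulting partition is not better, then $\gamma-g(X)\le\rho(S')+O(\eta)$. Since $\rho(S')\ge\eta$, it follows that
$$\varphi^*\le\varphi(S')\le c\,\rho(S')$$
for a constant $c$.

So if $S'$ is a $(\varphi^*/c)$-batch, the partition is better. Its part $D\cap X$ is then guessable, and $S'\subseteq D\cap X\subseteq R^1$. Divide $S$ into $O(1)$ single elements and such batches. We obtain a guessable set between $R^0\cup S$ and $R^1$, and its closure is $R^1$. □

From now on, weights, colors and the sets $D_v$ refer to $R^1$, and we write $\rho=\rho_{R^1}$. For $v\in V_i-R^1$ and $S\subseteq V_i-R^1$, let
$$C_v=\mathrm{cl}(R^1+v),\qquad C(S)=R^1\cup\bigcup_{v\in S}C_v.$$
By (8), $u\in C_v-R^1$ implies $C_u\subseteq C_v$. Call $S$ an *antichain* if $u\notin C_v$ for all distinct $u,v\in S$.

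Every $X$ with $R^1\subseteq X\subseteq V_i$ has $g(X)\ge g(R^1)$. For such $X$, Lemma 5.3 gives
$$g(X\cup C_v)-g(X)\le g(C_v)-g(X\cap C_v)\le\rho(v)/10.\tag{11}$$

**Lemma 5.4** *There are a number $\Omega\ge0$ and a guessable set $R^2$ with $R^1\subseteq R^2\subseteq V_i$ such that*

- (i) *$g(R^2)\le g(R^1)+\Omega$;*
- (ii) *$I(V_i-R^2;W\mid A)\le\Omega$;*
- (iii) *for every antichain $S\subseteq V_i-R^2$ with $\rho(S)\le24\Omega$, the family $\{C_v:v\in S\}$ is guessable and $2^{|S|}$ is polynomial.*

*Proof* In Case 1, take $R^2=R^1$ and $\Omega=O(\eta)$, using Lemma 5.2. The sets $S$ in (iii) then have $O(1)$ elements.

Consider Case 2. For $v\in V_i-R^1$ of color $j$, let $E_v=C_v\cap D_v$. We claim that
$$m_j(E_v)\le3\rho(v).\tag{12}$$
Write $E=E_v$ and $D=D_v$, and take $A_v\subseteq V_j$ with $I(D;V_i-D\mid A_v)\le\rho(v)$. By the chain rule, both $I(E;V_i-D\mid A_v)$ and $I(E;V_i-D\mid A_v\cup(D-E))$ are at most $\rho(v)$. Hence
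$$
\begin{aligned}
f(E\mid V_j)&\le f(E\mid A_v)\le f(E\mid A_v\cup(V_i-D))+\rho(v)\le f(E\mid C_v-E)+\rho(v),\\
f(E\mid V-C_v)&\le f(E\mid A_v\cup(D-E))\le f(E\mid A_v\cup(V_i-E))+\rho(v)\le f(E\mid V_i-E)+\rho(v).
\end{aligned}
$$
Since $R^1\subseteq C_v-E$, equation (1) and Lemma 5.3 give
$$f(E\mid C_v-E)-f(E\mid V-C_v)=g(C_v)-g(C_v-E)\le\rho(v)/10.$$
Adding the three inequalities proves (12).

Let $S\subseteq V_i-R^1$ be monochromatic with $|S|\ge h$, and put $E_S=\bigcup_{v\in S}E_v$. Then
$$S\subseteq E_S\subseteq C(S)-R^1,\qquad m(E_S)\le3\rho(S).$$
Call $S$ *visible* if the partition $\mathscr Q$ formed from $E_S$ and $k-2$ fixed blocks of $B$ is better, and *invisible* otherwise.

If $S$ is visible, then $E_S$ is guessable. The families $\{C_u:u\in E_S\}$ and $\{C_v:v\in S\}$ have the same maximal members. So $C(S)$ is guessable, and if $S$ is an antichain, the family $\{C_v:v\in S\}$ is guessable too.

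Suppose first that no set is invisible. Then each color class is visible or has fewer than $h$ elements, so $V_i=C(V_i-R^1)$ is guessable. Take $R^2=V_i$ and $\Omega=\gamma-g(R^1)$.

Otherwise, let $S^*$ be an invisible set of minimum weight $\omega\ge\eta$, and put $R^2=C(S^*)$. Removing one element from $S^*$ leaves a set that is visible or has fewer than $h$ elements. Hence $R^2$ is guessable. By (11), $g(R^2)\le g(R^1)+\omega/10$.

Apply Lemma 4.6 with $X=V_i$ to the partition associated with $S^*$. Since $E_{S^*}\cup A\cup B\subseteq R^2$, it gives
$$I(V_i-R^2;W\mid A)\le3\omega+O(\eta)=O(\omega).$$
Thus (i) and (ii) hold with some $\Omega=O(\omega)$.

For (iii), divide $S$ into $O(1)$ single elements and $\omega$-batches. Each batch is a visible antichain, so $\{C_v:v\in S\}$ is guessable. Moreover, every subset $S'$ of a batch with $|S'|\ge h$ is visible, and $E_{S'}\cap S=S'$ because $S$ is an antichain. Distinct such subsets therefore give distinct parts of better partitions. So a batch has at most $kK+n^h$ subsets, and $2^{|S|}$ is polynomial. □

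### 5.3 Proof of Proposition 5.1

For $S\subseteq V_i-R^2$, define
$$R(S)=R^2\cup C(S),\qquad\mathcal A(S)=\{A\cup(C(S')-R^2):S'\subseteq S\}.$$
Call $v\in V_i-R(S)$ *bad for $S$* if $I(D;V-R(S)-D\mid A')\ge\rho(v)$ for all $A'\in\mathcal A(S)$ and all $D$ with $v\in D\subseteq V_i-R(S)$. Enlarging $S$ creates no new bad elements. Indeed, a pair $(A',D)$ violating this inequality still violates it after the new elements of $R(S)$ are removed from $D$.

Choose $v_1,v_2,\dots$ in turn, as long as a bad element exists. At step $t$, let $v_t$ be an element that is bad for $S_t=\{v_1,\dots,v_{t-1}\}$, with $C_{v_t}$ inclusionwise maximal among all such elements. Let $S=\{v_1,\dots,v_p\}$ be the final set, and write $C_t=C_{v_t}$.

The set $S$ is an antichain. For $r<t$, we have $v_t\notin C_r$ by construction. The element $v_t$ was already bad at step $r$, so $v_r\in C_t$ would contradict the maximality of $C_r$.

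We will prove that
$$\rho(S)\le24\Omega.\tag{13}$$
By Lemma 5.4(iii), $R_i=R(S)$ and $\mathcal A_i=\mathcal A(S)$ are then guessable, and $\mathcal A_i$ has polynomial size. No element is bad for $S$, and $\rho(v)\le\rho_{R_i}(v)$ for $v\in V_i-R_i$. So (13) implies the proposition.

Let $N$ consist of $R^2$ and all elements that lie in at least two of the sets $C_t$. Put
$$Z=V_i-N,\qquad N_0=A\cup(N-R^2),\qquad L_t=C_t-N.$$
The sets $L_t$ are disjoint subsets of $Z$, and $v_t\in L_t$.

*Step 1: two bounds involving $N$.* Uncross the $p+2$ sets $C_1,\dots,C_p,R^2,R^2$ into a chain, by repeatedly replacing two incomparable sets with their union and intersection. This does not increase the sum of the values of $g$. Every set in the chain lies between $R^1$ and $V_i$, and the second largest is $N$. Lemmas 5.3 and 5.4(i) therefore give
$$g(N)\le g(R^1)+2\Omega+\rho(S)/10.$$
Since $g(R^1)\le\gamma$, equation (1) gives
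$$\delta:=f(Z\mid W)-f(Z\mid N)=g(N)-\gamma\le2\Omega+\rho(S)/10.$$

By Lemma 5.4(ii) and the chain rule, both $I(Z;W\mid A)$ and $I(Z;W\mid N_0)$ are at most $\Omega$. Hence
$$I(Z;N-A\mid A)=f(Z\mid A)-f(Z\mid W)+\delta\le I(Z;W\mid A)+\delta\le\Omega+\delta,\tag{14}$$
$$I(Z;N_0\mid W)=f(Z\mid N)-f(Z\mid W\cup N_0)+\delta\le I(Z;W\mid N_0)+\delta\le\Omega+\delta.\tag{15}$$

*Step 2: dividing the sets $L_t$ into two classes.* We process $L_1,\dots,L_p$ in order and add each to one of two sets $X$ and $Y$, both initially empty. Let $X_t$ and $Y_t$ be these sets just before step $t$, and define
$$M_t=V-N-Y_t-L_t,\qquad\alpha_t=I(L_t;N-A\mid A\cup X_t),\qquad\beta_t=I(L_t;N_0\mid M_t).$$
Add $L_t$ to $X$ if $\alpha_t\ge\beta_t$, and to $Y$ otherwise.

By the chain rule, the sum of $\alpha_t$ over the steps that enlarge $X$ is at most $I(Z;N-A\mid A)$. Also,
$$\beta_t=I(V-N-Y_t;N_0)-I(V-N-Y_t-L_t;N_0).$$
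So the sum of $\beta_t$ over the steps that enlarge $Y$ telescopes. It is at most $I(Z\cup W;N_0)-I(W;N_0)=I(Z;N_0\mid W)$. By (14) and (15),
$$\sum_t(\alpha_t+\beta_t)\le2\sum_t\max\{\alpha_t,\beta_t\}\le4(\Omega+\delta).\tag{16}$$

*Step 3: using that $v_t$ was bad.* Let $S'=\{v_r: r<t,\ L_r\subseteq X_t\}$, and let $A'=A\cup(C(S')-R^2)\in\mathcal A(S_t)$. Then $A\cup X_t\subseteq A'$ and $v_t\in L_t\subseteq V_i-R(S_t)$.

Each $L_r$ meets only $C_r$ among $C_1,\dots,C_p$. So the set $A'\cup(V-R(S_t)-L_t)$ avoids $R^2-A$, $Y_t$ and $L_t$, which means that it is contained in $N_0\cup M_t$. Since $v_t$ is bad for $S_t$,
$$
\begin{aligned}
\rho(v_t)&\le I(L_t;V-R(S_t)-L_t\mid A')\\
&\le f(L_t\mid A\cup X_t)-f(L_t\mid N_0\cup M_t)\\
&=\alpha_t+\beta_t+f(L_t\mid N\cup X_t)-f(L_t\mid M_t)\\
&\le\alpha_t+\beta_t+f(L_t\mid N)-f(L_t\mid V-N-L_t)\\
&=\alpha_t+\beta_t+g(N\cup C_t)-g(N)\\
&\le\alpha_t+\beta_t+\rho(v_t)/10.
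\end{aligned}
$$
The last two lines use (1) and (11). Summing over $t$ and applying (16), we get
$$\tfrac9{10}\,\rho(S)\le4(\Omega+\delta)\le12\,\Omega+\tfrac4{10}\,\rho(S).$$
This is (13), which completes the proofs of Proposition 5.1 and Theorem 3.1. □

## 6 Time complexity of Algorithm RANK

Let $\tau_k(n,K)$ be the running time of RANK for fixed $h$. Only $O(n^{h-1})$ 2-partitions fail to be $h$-size, so $\tau_2$ is polynomial by Lemma 2.1. For $k\ge3$, each of the $K$ rounds examines polynomially many sides. Each side needs $2(k-1)$ recursive calls and produces $O(K^2)$ candidates. Thus
$$\tau_k(n,K)\le(n+K)^{O(1)}\max_{j<k}\tau_j(n,K),$$
which is polynomial for fixed $k$.

**Theorem 6.1** *Fix $k$ and $w$. Given a value oracle for a submodular function on $n$ elements and an integer $K$, the $K$ best $w$-size $k$-partitions can be listed deterministically in time polynomial in $n$ and $K$.*

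*Proof* Let $h=\max\{1,w_1,w_2,\dots\}$, and call a part *small* if it has fewer than $h$ elements. Whether a $k$-partition is $w$-size depends only on its small parts. There are $O(n^{k(h-1)})$ possible families of small parts.

For each admissible family with $s<k$ members, apply RANK with $k-s$ parts to the remaining elements, and add the small parts to each result. An admissible family with $k$ members is itself a candidate if it covers $V$. By Lemma 3.1, these candidates include the $K$ best $w$-size $k$-partitions. □

**Corollary 6.1** *For fixed $k$ and $w$, a minimum $w$-size $k$-partition of a submodular function can be found in deterministic polynomial time.*

**Corollary 6.2** *Fix $k$. Let $\mathcal C$ be a nonempty family of $k$-partitions given by a membership oracle. Let $N$ be the number of all $k$-partitions whose value is at most $\min_{\mathscr P\in\mathcal C}f(\mathscr P)$. Then a minimum member of $\mathcal C$ can be found in time polynomial in $n$ and $N$.*

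*Proof* Apply Theorem 6.1 with $K=1,2,4,\dots$ until the list contains a member of $\mathcal C$, and return the first such member. □

These results apply to hypergraphs with nonnegative weights through a standard reduction (see [16]). Choose a head vertex in each hyperedge. Let $f(X)$ be the total weight of the hyperedges whose head lies in $X$ but which are not contained in $X$. Then $f$ is submodular, and $f(\mathscr P)$ is the weight of the hyperedges cut by $\mathscr P$. In particular, Corollary 6.1 gives a deterministic algorithm for the size-constrained hypergraph $k$-cut problem of [3] with unit vertex weights.

## 7 Concluding remark

We have shown that the $k$-partitions of a submodular function can be ranked in incremental polynomial time for fixed $k$, also under fixed lower bounds on the part sizes. Both parameters have to be fixed unless $\mathrm P=\mathrm{NP}$. Already for $K=1$, the problem contains minimum $k$-cut when $k$ is part of the input [8], and minimum bisection when $w$ is.

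Two questions remain. First, our exponent is large, partly because of the Ramsey argument in Lemma 4.4, and we do not know its true order in terms of $k$. Second, a hint may use several earlier partitions, so our bound on the time between consecutive outputs grows with the number of outputs. We do not know whether polynomial delay, which Lemma 2.1 achieves for $k=2$, is possible for $k\ge3$.
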